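# ADMM for Nonconvex Sparse Spectral Clustering without Smoothing: Stable Oscillations and Universal Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex Sparse Spectral Clustering (SSC) minimizes a Laplacian energy plus an entrywise $\ell_1$ penalty over projection matrices. Lu et al. (2018) proved that the Alternating Direction Method of Multipliers (ADMM) has only stationary limit points on this model, provided the penalty is smoothed with a parameter $\sigma$ and the bounded stepsize $\mu$ is at least of order $1/\sigma$. This work shows how badly the guarantee fails when the smoothing is small or absent. We construct one graph on 12 vertices whose three-cluster model has a unique global minimizer. For every large $\mu$ and every $0\le\sigma\le c/\mu^2$, an open set of initial points gives iterates with no stationary limit point. We then show that the failure is universal. Given any Lipschitz vector field with a trapping region, there is one graph on which, for every large stepsize, linear functions of the iterates follow that field forever, with arbitrarily small error per unit time. In particular, ADMM can be chaotic near the unique minimizer for every large stepsize.

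## Introduction

Spectral clustering (Ng, Jordan, and Weiss 2002) starts from an affinity matrix $W\in\mathbb R^{n\times n}$ with degree matrix $D$. It embeds the data by the bottom eigenvectors $U$ of the normalized Laplacian $L=I-D^{-1/2}WD^{-1/2}$. For well separated clusters $UU^\top$ is nearly block diagonal, and SSC (Lu, Yan, and Lin 2016) promotes this structure by a sparsity penalty. Its nonconvex form is
$$\min_{P,U}\ \langle L,UU^\top\rangle+g_\sigma(P),\quad\text{s.t. } P=UU^\top,\ U^\top U=I,\tag{1}$$
where
$$g_\sigma(P)=\max_{\|Z\|_\infty\le\beta}\ \langle P,Z\rangle-\tfrac\sigma2\|Z\|^2 .$$
Thus $g_0=\beta\|\cdot\|_1$. For $\sigma>0$ the gradient of $g_\sigma$ has Lipschitz constant $l=1/\sigma$.

Lu et al. (2018) solve (1) by ADMM with a stepsize that increases up to a cap. They prove that successive differences of the iterates vanish and that all limit points are stationary. Their proof needs a smooth penalty (assumption A2) and a stepsize at least of order $l$ (assumption A3). The algorithm itself makes sense for $\sigma=0$, where it is a manifold ADMM (Kovnatsky, Glashoff, and Bronstein 2016). One may therefore hope that a large cap makes the smoothing unnecessary.

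For general problems this hope is false. Lin et al. (2026) construct a smooth loss on a Stiefel manifold for which $\ell_1$-regularized ADMM has a nonconvergent trajectory for every large stepsize. In SSC, however, the loss is linear in $UU^\top$ and must come from a graph. A nonconvergent trajectory also does not show whether the failure survives perturbation of the initial point, or how complicated it can be.

This work answers these questions with three clusters.

- On one graph with 12 vertices, ADMM fails from an open set of initial points for every large stepsize $\mu$ and every $\sigma\le c/\mu^2$ (Theorem 1). So A2 cannot be dropped, and A3 cannot be weakened below order $\sqrt l$.
- On larger graphs the iterates can imitate any prescribed flow (Theorem 2), and they can have positive topological entropy (Corollary 1).

In each case the graph does not depend on $\mu$ or $\sigma$, and the $\ell_1$ model has a unique global minimizer $P^*$.

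The idea is to choose $P^*$ so that some of the constraints imposed by its zero entries appear only at second order. After magnification by $\mu$ around $P^*$, ADMM becomes the Euler scheme of a quadratic differential equation that does not involve $\mu$. We build a stable oscillator inside this equation and then program networks of such oscillators.

## The ADMM Algorithm

We take $U\in\mathbb R^{n\times3}$ and work with symmetric $P$ and symmetric dual variable $Y$. The matrix norm $\|\cdot\|$ is the Frobenius norm. Put $Q_k=U_kU_k^\top$ and $Z_k=-Y_k$, and call $(P_k,Z_k)$ the *state*. Solving the subproblems of Algorithm 1 of Lu et al. (2018) gives
$$\begin{aligned}
Q_{k+1}&=\operatorname{Proj}\big(P_k-(L+Z_k)/\mu_k\big),\\
Z_{k+1}&=\operatorname{clip}_\beta\big((Z_k+\mu_kQ_{k+1})/(1+\mu_k\sigma)\big),\\
P_{k+1}&=Q_{k+1}-(Z_{k+1}-Z_k)/\mu_k,\\
\mu_{k+1}&=\min(\mu,\rho\mu_k).
\end{aligned}\tag{2}$$
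Here $\rho>1$, and $\mu$ is the cap. The map $\operatorname{Proj}$ returns the projection onto the top three eigenvectors, and $\operatorname{clip}_\beta$ truncates each entry to $[-\beta,\beta]$. The stepsize is constant when $\mu_0=\mu$. In all our runs the third and fourth eigenvalues are separated, so no tie has to be broken.

At a stationary point of (1), the range of $U$ is invariant under $L+Z$. Hence the commutator $[L+Z,UU^\top]$ vanishes. We will construct runs that satisfy
$$\|P_k-P^*\|\le\frac C\mu,\qquad \|P_{k+1}-P_k\|\ge\frac c{\mu^2},\qquad \big\|[L+Z_k,Q_k]\big\|\ge\frac c\mu\tag{3}$$
for all large $k$. Such a run is bounded and has no stationary limit point.

## Main Result: The Nonconvergence Analysis

We first introduce the two notions on which the analysis rests.

**Definition 1.** Let $\dot v=F(v)$ be locally Lipschitz, with flow $\varphi_t$. A *trap* is a pair $(K,\tau)$, where $K$ is nonempty and compact, $\tau>0$, and $\varphi_\tau(K)\subset\operatorname{int}K$. Its *tube* is $\bigcup_{0\le t\le\tau}\varphi_t(K)$.

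**Definition 2.** A *network* with $m$ units is an equation for $z,w,\eta\in\mathbb C^m$ of the form
$$(\dot z,\dot w)=-H(z,w)-(\eta\bar z,0),\qquad\dot\eta=z^2/8.\tag{4}$$
Products are entrywise. The operator $H$ is real-linear and symmetric on $\mathbb C^{2m}=\mathbb R^{4m}$, and its quadratic form is positive definite on $\{z=0\}$.

**Lemma 1.** *Let $(K,\tau)$ be a trap, $\mathcal N$ a compact neighborhood of its tube, and $\varepsilon>0$. There is $\varepsilon'>0$ with the following property. Suppose a Lipschitz curve starts in $K$ and satisfies $|\dot v-F(v)|\le\varepsilon'$ while it is in $\mathcal N$. Then up to time $\tau$ it stays in $\mathcal N$ and within $\varepsilon$ of $\varphi_t(v(0))$, and $v(\tau)\in\operatorname{int}K$.*

*Proof.* Gronwall's inequality bounds the deviation by a constant times $\varepsilon'$ until the curve leaves $\mathcal N$. Make this bound smaller than $\varepsilon$, than the distance from the tube to $\partial\mathcal N$, and than the distance from $\varphi_\tau(K)$ to $\partial K$. ∎

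We use Lemma 1 repeatedly as follows. A larger system has variables $(v,\zeta)$. While $v\in\mathcal N$, it drives $\zeta$ strictly inward on the boundary of a small ball, and for $\zeta$ in this ball its $v$-equation is within $\varepsilon'$ of $F$. Then the product of $K$ and the ball is a trap of the larger system. We say that the trap *lifts*.

**Lemma 2.** *The network with one unit*
$$\dot z=-z+\sqrt2\,w-\eta\bar z,\qquad\dot w=\sqrt2\,z-w,\qquad\dot\eta=z^2/8\tag{5}$$
*has the periodic solution $(z_*e^{\mathrm it},w_*e^{\mathrm it},\eta_*e^{2\mathrm it})$, where $z_*=4\sqrt2$, $w_*=e^{-\mathrm i\pi/4}z_*$ and $\eta_*=-2\mathrm i$. Write*
$$z=(z_*+r_1)e^{\mathrm i\phi},\quad w=(w_*+r_2)e^{\mathrm i\phi},\quad\eta=(\eta_*+r_3)e^{2\mathrm i\phi},\qquad r\in\mathbb R\times\mathbb C^2 .$$
*Then $\dot r=\Gamma r+O(|r|^2)$ and $\dot\phi=1+\langle\gamma,r\rangle+O(|r|^2)$ for some $\Gamma$ and $\gamma$, and all eigenvalues of $\Gamma$ have negative real part.*

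*Proof.* Substitution verifies the solution. The equation is invariant under shifts of $\phi$, so $\dot r$ and $\dot\phi$ depend only on $r$. In the rotating frame the linearization is
$$\begin{aligned}
\delta\dot z&=-(1+\mathrm i)\delta z+\sqrt2\,\delta w-z_*\delta\eta+2\mathrm i\,\overline{\delta z},\\
\delta\dot w&=\sqrt2\,\delta z-(1+\mathrm i)\delta w,\\
\delta\dot\eta&=\tfrac14z_*\delta z-2\mathrm i\,\delta\eta .
\end{aligned}\tag{6}$$
Treat the three variables and their conjugates as independent. The characteristic polynomial is then $p\bar p-4q\bar q$, where the bar conjugates coefficients and
$$\begin{aligned}
q(s)&=(s+1+\mathrm i)(s+2\mathrm i),\\
p(s)&=(s+1+\mathrm i)q(s)-2(s+2\mathrm i)+8(s+1+\mathrm i)\\
&=(s^3+2s^2+2s+4)+\mathrm i(4s^2+6s+4).
\end{aligned}$$
Expanding gives
$$s\,(s^5+4s^4+20s^3+56s^2+64s+32).$$
The factor $s$ belongs to the rotation, and the quintic is the characteristic polynomial of $\Gamma$. The first column of its Routh array is $1,\ 4,\ 6,\ 56/3,\ 320/7,\ 32$. These numbers are positive, so all its roots have negative real part. ∎

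From now on, balls in $r$ refer to a quadratic Lyapunov norm for $\Gamma$.

**Lemma 3.** *Let $F$ be a Lipschitz vector field on $\mathbb R^d$ with time-one map $\Phi$ and trap $(K,1)$, and let $\varepsilon>0$. There are a network with units numbered from $0$, a trap $(K',\tau)$ of it, and a map $q=(q_1,\dots,q_d)$, each $q_i$ a multiple of $\operatorname{Im}(z_i\bar z_0)$, such that:*

*(a) on $K'$ we have $\operatorname{dist}(q,K)<\varepsilon$ and $|q\circ\varphi_\tau-\Phi\circ q|<\varepsilon$;*

*(b) some continuous $\iota:K\to K'$ satisfies $|q(\iota(y))-y|<\varepsilon$;*

*(c) $(\dot z,\dot w)\ne0$ on the tube.*

*Proof.* **Step 1: phase equations imitate $F$.** Consider systems of the form
$$\dot\theta_j=\sum_{j'}\operatorname{Im}\big(\kappa_{jj'}e^{\mathrm i(\theta_{j'}-\theta_j)}\big)\tag{7}$$
with an arbitrary complex matrix $\kappa$.

By Cybenko's theorem (1989), linear combinations of a continuous sigmoid composed with affine functions are dense in the continuous functions on a cube. So on a neighborhood of the tube, $F$ is approximated as closely as we wish by
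$$\sum_jc_j\sin(\arctan t_j(y)),\qquad t_j(y)=\alpha_{j0}+\sum_i\alpha_{ji}y_i,\quad c_j\in\mathbb R^d .$$

Take a reference phase $\theta_0$ with $\dot\theta_0=0$, output phases $\theta_1,\dots,\theta_d$, and one more phase $\vartheta_j$ for each term. For small $\delta_1>0$, let
$$\begin{aligned}
\dot\theta_i&=\delta_1\sum_jc_{ji}\sin(\vartheta_j-\theta_i),\\
\dot\vartheta_j&=\frac1{\delta_1}\operatorname{Im}\Big[e^{-\mathrm i\vartheta_j}\Big((1+\mathrm i\alpha_{j0})e^{\mathrm i\theta_0}+\frac1{\delta_1}\sum_i\alpha_{ji}(e^{\mathrm i\theta_i}-e^{\mathrm i\theta_0})\Big)\Big].
\end{aligned}$$
This system has the form (7). Put $y_i=(\theta_i-\theta_0)/\delta_1$ and $\zeta_j=\vartheta_j-\theta_0-\arctan t_j(y)$. Then
$$\dot y=\sum_jc_j\sin(\arctan t_j+\zeta_j)+O(\delta_1),\qquad\dot\zeta_j=-\frac{\sqrt{1+t_j^2}}{\delta_1}\sin\zeta_j+O(1).$$
A ball of radius $O(\delta_1)$ in $\zeta$ is strictly invariant. Hence the trap lifts to the phase differences of (7), with arbitrarily small error.

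**Step 2: networks imitate (7).** For one unit, define $\theta=\phi-\langle\gamma,\Gamma^{-1}r\rangle$, so that $\dot\theta=1+O(|r|^2)$. Write the differential of $\theta$ at $(z_*,w_*,\eta_*)$ as
$$\operatorname{Re}(\ell_1\delta z+\ell_2\delta w+\ell_3\delta\eta).$$
It is nonzero and annihilates the right side of (6). The coefficients of $\delta w$ and $\delta\eta$ give $\ell_2=e^{-\mathrm i\pi/4}\ell_1$ and $2\mathrm i\ell_3=-z_*\ell_1$. In particular, $\ell_1\ne0$.

Take one copy of (5) for each phase in Step 1. The quantity $\Delta_j=z_j-e^{\mathrm i\pi/4}w_j$ vanishes on the periodic orbit. For small $\delta_2>0$, add to $(\dot z,\dot w)$ the gradient of
$$\delta_2\sum_{j,j'}\operatorname{Re}\big(C_{jj'}\overline{\Delta_j}\,z_{j'}\big),\qquad\text{where }(1+\mathrm i)\ell_1z_*C_{jj'}=-\mathrm i\kappa_{jj'} .$$
This quadratic form vanishes on $\{z=0\}$, so the result is a network. The force added to $(\dot z_j,\dot w_j)$ is
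$$\delta_2\,(1,-e^{-\mathrm i\pi/4})\sum_{j'}C_{jj'}z_{j'}+O(\delta_2|r|),$$
where $r$ now collects all units. The reaction on unit $j'$ is proportional to $\Delta_j$ and falls into the error term. This is why a symmetric $H$ can produce a nonsymmetric $\kappa$.

By Lemma 2, a ball of radius $O(\delta_2)$ in $r$ is strictly invariant. Since $\ell_1-e^{-\mathrm i\pi/4}\ell_2=(1+\mathrm i)\ell_1$, on this ball
$$\dot\theta_j=1+\delta_2\sum_{j'}\operatorname{Im}\big(\kappa_{jj'}e^{\mathrm i(\theta_{j'}-\theta_j)}\big)+O(\delta_2^2).$$
In the time $\delta_2t$, the phase differences thus obey (7) up to $O(\delta_2)$. The trap lifts again, with $\tau=1/\delta_2$ and with $\theta_0$ ranging over the whole circle.

Finally put
$$q_i=\frac{\operatorname{Im}(z_i\bar z_0)}{32\,\delta_1}=\frac{\sin(\delta_1y_i)+O(\delta_2)}{\delta_1}.$$
Choosing first $\delta_1$ and then $\delta_2$ small gives (a). Setting $\zeta=0$, $r=0$ and $\theta_0=0$ gives (b). Part (c) holds because $(\dot z,\dot w)=\mathrm i(z,w)+O(\delta_2)$. ∎

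The next lemma transfers traps from networks to ADMM.

**Lemma 4.** *Let $(K,\tau)$ be a trap of a network with $m$ units, with $(\dot z,\dot w)\neq0$ on its tube. Let $\varepsilon>0$, and let $q_1,\dots,q_d$ ($d\ge0$) be multiples of forms $\operatorname{Im}(z_j\bar z_{j'})$ with $j\ne j'$. There are an entrywise positive affinity matrix on $n=10m+2$ vertices, matrices $R_1,\dots,R_d$, and constants $\beta,\tau',c,C>0$ such that the following hold whenever $\mu\ge C$ and $0\le\sigma\le c/\mu^2$.*

*(a) Problem (1) with the penalty $g_0$ has a unique optimal $P^*$.*

*(b) Let $\Psi$ denote $\lfloor\tau'\mu\rfloor$ iterations with constant stepsize $\mu$. There is a compact set $\mathcal K$ of states such that these iterations are continuous on a neighborhood of $\mathcal K$, and $\Psi$ maps that neighborhood into $\mathcal K$. There is a continuous map $\pi:\mathcal K\to K$ with a continuous right inverse such that, on $\mathcal K$,*
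$$|\pi\circ\Psi-\varphi_\tau\circ\pi|<\varepsilon,\qquad|\mu^2\langle R_i,P\rangle-q_i\circ\pi|<\varepsilon .$$

*(c) Every run from $\mathcal K$ with constant stepsize $\mu$ satisfies (3) for all $k\ge1$.*

*(d) If $\mu\ge\mu_0\ge C\rho/(\rho-1)$, then the runs from a nonempty open set of initial states enter $\mathcal K$ after the stepsize has reached $\mu$.*

The proof is given in the supplementary material. Our first result follows at once.

**Theorem 1.** *There are a weighted graph on 12 vertices and constants $\beta,c,C>0$ with the following properties. The three-cluster $\ell_1$ model has a unique global minimizer $P^*$. For all*
$$\rho>1,\qquad\mu\ge\mu_0\ge\frac{C\rho}{\rho-1},\qquad0\le\sigma\le\frac c{\mu^2},$$
*there is a nonempty open set of initial states from which (2) satisfies (3) for all large $k$. None of these runs has a stationary limit point.*

*Proof.* By Lemma 2, a small ball in $r$ times the circle of phases is a trap of (5) with $\tau=1$. On it $(\dot z,\dot w)$ is close to $\mathrm i(z,w)\ne0$. Apply Lemma 4 with $m=1$. ∎

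The case $\mu_0=\mu$, $\rho=2$ covers every large constant stepsize. For $\sigma=0$, no large cap restores the conclusion of Theorem 1 of Lu et al. (2018). For $\sigma>0$, that conclusion fails for all constant stepsizes $2C\le\mu\le\sqrt{cl}$.

**Theorem 2.** *Let $F$ be a Lipschitz vector field on $\mathbb R^d$ with time-one map $\Phi$. Let $K$ be nonempty and compact with $\Phi(K)\subset\operatorname{int}K$, and let $\varepsilon>0$. There are a weighted graph, matrices $R_1,\dots,R_d$ and constants $\beta,\tau,c,C>0$ with the following properties. The three-cluster $\ell_1$ model has a unique global minimizer $P^*$. For every constant stepsize $\mu\ge C$ and every $0\le\sigma\le c/\mu^2$, there is an open set $\mathcal G$ of initial states such that:*

*(a) along every run from $\mathcal G$, the vectors $y_j=\mu^2\big(\langle R_i,P_{j\lfloor\tau\mu\rfloor}\rangle\big)_{i\le d}$ satisfy*
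$$\operatorname{dist}(y_j,K)<\varepsilon,\qquad|y_{j+1}-\Phi(y_j)|<\varepsilon\qquad\text{for all }j\ge0;$$

*(b) for each $y\in K$ there is an initial state in $\mathcal G$, depending continuously on $y$, with $|y_0-y|<\varepsilon$;*

*(c) the iterates depend continuously on the initial state in $\mathcal G$ and satisfy (3) for all large $k$.*

*Proof.* Apply Lemma 3 with error $\varepsilon/2$. Then apply Lemma 4 to the resulting trap with a sufficiently small error, and rename $\tau'$ as $\tau$. Since $q$ and $\Phi$ are uniformly continuous on bounded sets, (a) holds for runs from $\mathcal K$. The inequalities are strict and $\Psi$ maps a neighborhood of $\mathcal K$ into $\mathcal K$. So (a) also holds on a small open neighborhood $\mathcal G$ of $\mathcal K$. For (b), compose $\iota$ with the right inverse of $\pi$. Part (c) follows from Lemma 4(b) and (c). ∎

Theorem 2 controls the error of each step and not the accumulated error. This is enough to obtain exact chaos.

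**Corollary 1.** *There is a weighted graph whose three-cluster $\ell_1$ model has a unique global minimizer $P^*$, with the following property. For every large constant stepsize $\mu$ and every $0\le\sigma\le c/\mu^2$, the ADMM map has topological entropy at least $c/\mu$ on a compact forward invariant set where $\|P-P^*\|\le C/\mu$.*

*Proof.* We build a flow that iterates the map $f(s)=\min(s^2,9)-5$. This map sends each of $[-3,-1]$ and $[1,3]$ onto $[-4,4]$. On
$$K=\{\omega\in\mathbb C:\tfrac12\le|\omega|\le2\}\times[-6,6]^2$$
define a clock $t=(4/\pi)\arg\omega$ and the field
$$\dot\omega=(1-|\omega|^2+\mathrm i\pi/4)\omega,\qquad\dot v=a(t)(f(s)-v)-\psi(v),\qquad\dot s=b(t)(v-s)-\psi(s).$$
Here $\psi(s)=\operatorname{sign}(s)\max(|s|-5,0)$. The functions $a,b\ge0$ are smooth and 8-periodic, with supports in $[2,4]$ and $[4,6]$ modulo 8. The field points strictly inward on $\partial K$, and we extend it to a Lipschitz field on $\mathbb R^4$.

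Choose $a$ and $b$ with large integrals. If an orbit has $s=s_0\in[-4,4]$ at a clock time in $[-2,2]$, then $s$ keeps this value until time 4. Moreover $|s-f(s_0)|<1/4$ on $[6,10]$.

Apply Theorem 2 with $\varepsilon$ so small that any twelve consecutive samples lie within $0.01$, in $t$ and $s$, of an exact orbit. Lift the clock to $\mathbb R$, and let $\bar s_i$ be the value at $t=8i$ of the piecewise linear interpolant of the samples $(t_j,s_j)$. It depends continuously on the initial state. If $|\bar s_i|\le3$, then $|\bar s_{i+1}-f(\bar s_i)|<1$, and $|s_j-\bar s_i|<0.1$ whenever $|t_j-8i|\le1$.

Take the path of initial states that Theorem 2(b) assigns to $t=-1$, $v=0$, $s\in[-4,4]$. Along it $\bar s_0$ covers $[-3,3]$. Whenever $\bar s_i$ covers $[-3,3]$ on a path, we may choose either $[-3,-1]$ or $[1,3]$ and pass to a subpath that $\bar s_i$ maps onto this interval. On that subpath $\bar s_{i+1}$ again covers $[-3,3]$. So all $2^N$ sequences of $N$ choices occur.

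Consider two runs whose choices differ at some $i<N$. If their samples stayed within $0.01$ for all $j\le9N$, their lifted clocks would agree within $0.1$. At the sample nearest to clock time $8i$, their values of $s$ would then differ by more than 1, a contradiction. The samples are linear in $P$, so we have $2^N$ runs that separate by a fixed distance within $9N\tau\mu$ iterations.

The forward orbit of $\mathcal K$ is a finite union of continuous images of $\mathcal K$, and so is compact. The entropy on it is at least $(\log2)/(9\tau\mu)$. ∎

We now compare these results with earlier work. The standard analyses of nonconvex ADMM control the dual variable through a smooth block (Hong, Luo, and Razaviyayn 2016; Wang, Yin, and Zeng 2019; Themelis and Patrinos 2020). The scale $\sqrt l$ appears as a sufficient condition in Bayram and Selesnick (2015), where the total objective is convex. Without a smooth block, Xie, Yang, and Li (2026) give a scalar two-cycle.

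The closest work is that of Lin et al. (2026). They prove convergence for large fixed stepsizes under a subtransversality condition, so examples like ours must be degenerate. They also give counterexamples when that condition is weakened. Their Proposition A.1 uses a specially constructed loss on $8\times4$ orthonormal frames and follows one trajectory, from an initial point that is independent of the stepsize. Our initial sets do depend on the stepsize. On the other hand, they are open, the loss is a graph Laplacian, and the failure occurs around the unique global minimizer. We know of no earlier universality or entropy theorem for ADMM.

Several of our tools are borrowed. Equation (4) is a primal-dual flow in the sense of Arrow, Hurwicz, and Uzawa (1958). Second-order local dynamics of ADMM were studied for semidefinite programs by Kang and Yang (2026). The oscillator was suggested by the failure of positive semidefinite completion on a four-cycle (Grone et al. 1984). Lemma 3 combines phase reduction (Kuramoto 1984) with the approximation of flows by neural networks (Funahashi and Nakamura 1993). A universality theorem in a similar spirit is known for learning in games (Andrade, Frongillo, and Piliouras 2021).

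## Conclusion and Future Work

We showed that the convergence guarantee of ADMM for nonconvex SSC does not extend to the $\ell_1$ penalty, nor to stepsizes below order $\sqrt l$, even on one fixed graph. Near a unique global minimizer, the iterates can oscillate, imitate any prescribed flow, or be chaotic.

These behaviors take place at distance $O(1/\mu)$ from the minimizer. They rule out exact convergence, but not a good approximation with a very large cap. We have also not shown that the spectral initialization reaches our open sets. It would be interesting to find a graph on which it does, or one on which almost every initial state fails.

## Supplementary Material

### Proof of Lemma 4

Number the units $1,\dots,m$. Fix a compact neighborhood $\mathcal N$ of the tube on which $(\dot z,\dot w)\neq0$. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

**The projection $P^*$.** We first choose nonzero vectors $b_0,\dots,b_{4m}\in\mathbb R^2=\mathbb C$. Take distinct angles $\alpha_1,\dots,\alpha_{2m}\in(0,\pi/2)$. Let $b_0$ have argument $0$, and let $b_{2j-1},b_{2j}$ have arguments $\alpha_j,\ \alpha_j+\pi/2$. We have
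$$\sum_jb_j^2=|b_0|^2+\sum_j\big(|b_{2j-1}|^2-|b_{2j}|^2\big)e^{2\mathrm i\alpha_j},$$
and $e^{2\mathrm i\alpha_1},e^{2\mathrm i\alpha_2}$ are independent over $\mathbb R$. So positive lengths can be chosen to make this sum zero. After a common rescaling this means $\sum_jb_jb_j^\top=I_2$.

The only orthogonal pairs are $(b_{2j-1},b_{2j})$, and in particular $|b_0|<1$. No other vector is parallel to $b_0$, and all the vectors lie in an open half-plane.

Split the vertices into a group $V_0$ of size $2m+2$ and groups $V_1,\dots,V_{4m}$ of size two. Let $a_j$ be the normalized indicator vector of $V_j$. Let $u$ be supported on $V_0$, with entries $\pm(2m+2)^{-1/2}$ that sum to zero. Define
$$G=\sum_ja_jb_j^\top,\qquad B=GG^\top,\qquad P^*=B+uu^\top .$$
Then $G^\top G=I_2$, and $P^*$ is a projection of rank three. Its entries on $V_0\times V_0$ are $(|b_0|^2\pm1)/(2m+2)\ne0$. Its zeros are therefore exactly the blocks $V_{2j-1}\times V_{2j}$ and their transposes. By the half-plane property, the range of $B$ contains an entrywise positive unit vector $\nu$.

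Let $\mathcal A$ be the span of the $a_j$, and let $\mathcal P$ be the orthogonal complement of $\mathcal A$ and $u$. Choose an orthonormal basis $p_1,\dots,p_{6m}$ of $\mathcal P$, with $p_j$ supported on $V_j$ for $j\le4m$ and the others supported on $V_0$. For $\xi=\sum\xi_jp_j$, introduce orthonormal coordinates $z,f,w\in\mathbb C^m$ by
$$\xi_{4j-3}+\mathrm i\xi_{4j-2}=\frac{z_j+f_j}{\sqrt2},\qquad\xi_{4j-1}+\mathrm i\xi_{4j}=e^{\mathrm i\pi/4}\,\frac{z_j-f_j}{\sqrt2},$$
with $w$ formed from the last $2m$ coordinates. When $f=0$,
$$\xi_{4j-1}\xi_{4j}+\mathrm i\,\xi_{4j-3}\xi_{4j-2}=z_j^2/4.\tag{8}$$

**The tangent space and the zero pattern.** Put $J=I-2P^*$, and let $S$ be the entrywise sign of $P^*$. Within the symmetric matrices, let $T=\{X:JX=-XJ\}$ be the tangent space at $P^*$. Its complement $T^\perp$ consists of the matrices that commute with $P^*$. Let $\Omega$ be the space of matrices supported on the zeros of $P^*$, and set
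$$\mathcal E=T\cap\Omega^\perp,\qquad\mathcal D=\Omega\cap T^\perp .$$
We claim that
$$\mathcal D=\Big\{\sum_{j\le2m}\lambda_j(p_{2j-1}p_{2j}^\top+p_{2j}p_{2j-1}^\top)\Big\},\qquad T\cap\Omega=\{0\}.\tag{9}$$

The displayed matrices clearly lie in $\mathcal D$. Conversely, let $\Lambda\in\mathcal D$. Since $\Lambda u=0$, it commutes with $B$, so $\Lambda G=G\Sigma$ with $\Sigma=G^\top\Lambda G$. The rows in $V_0$ give $\Sigma b_0=0$. Also $\operatorname{Tr}\Sigma=\langle\Lambda,B\rangle=0$. A singular, traceless, symmetric $2\times2$ matrix vanishes, so $\Lambda G=0$. Each block row of $\Lambda$ has at most one nonzero block, and hence $\Lambda a_j=0$ for all $j$. This proves the first claim.

Now let $X\in T\cap\Omega$. Then $Xu=0$, so $X=(XG)G^\top+G(XG)^\top$. Let $g_i\neq0$ be row $i$ of $G$, and let $g_i^\perp$ be its rotation by a right angle. As $X_{ii}=0$, row $i$ of $XG$ equals $t_ig_i^\perp$ for some $t_i$. Thus
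$$X_{ii'}=(t_i-t_{i'})\langle g_i^\perp,g_{i'}\rangle .$$
Taking $i\in V_0$ and $i'\notin V_0$ shows that all $t_i$ are equal, so $X=0$.

**The graph and the proof of (a).** Let $A_0$ vanish on $\mathcal P^\perp$, act as $H$ on $(z,w)$, and act as multiplication by $N$ on $f$. Define
$$A=A_0+M(\Pi_{\mathcal A}-2B)-M'\nu\nu^\top,\qquad L_0=A-\beta S.$$
The matrix $A$ commutes with $P^*$. We choose $N,\beta,M,M'$ large, in this order. Put
$$\psi(X)=\langle A_0,X\rangle+\beta\sum_{j\le2m}|p_{2j-1}^\top Xp_{2j}| .$$

Consider the cone in $\mathcal P$ where $\xi_{2j-1}\xi_{2j}=0$ for all $j\le 2m$. By (8), on this cone $f=0$ forces $z=0$, where the form of $H$ is positive definite. By compactness of the unit sphere, for large $N$ the form of $A_0$ is positive on the cone away from the origin. By compactness again, for large $\beta$ we have $\psi(\xi\xi^\top)>0$ for all nonzero $\xi\in\mathcal P$. We also require
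$$\beta>1+\max_{\mathcal N}|\eta|,\qquad M>N+\|A_0\|+\beta .$$

Let $\mathcal F(Q)=\langle L_0,Q\rangle+\beta\|Q\|_1$, and let $Q$ be a projection of rank three. We have $\|Q\|_1\ge\langle S,Q\rangle+\|\Pi_\Omega Q\|_1$ and $\nu^\top Q\nu\le1$, with equalities at $P^*$. Therefore
$$\mathcal F(Q)-\mathcal F(P^*)\ge\psi(Q)+M\Delta,\qquad\Delta=\langle\Pi_{\mathcal A}-B,Q\rangle+(2-\langle B,Q\rangle).$$
Both terms of $\Delta$ are nonnegative. Choose a unit vector $v$ in the range of $Q$ with $Bv=0$. Then $Q'=Q-vv^\top$ is a projection of rank two, and
$$\langle\Pi_{\mathcal P},Q'\rangle\le2-\langle B,Q\rangle\le\Delta .$$
It follows that
$$\mathcal F(Q)-\mathcal F(P^*)\ge\psi(vv^\top)+(M-\|A_0\|-\beta)\Delta\ge0 .$$
Equality forces $\Delta=0$ and $v\perp\mathcal P$. The range of $Q$ then contains that of $B$, and $v=\pm u$. So $Q=P^*$.

For large $M'$, all off-diagonal entries of $L_0$ are negative. Set $L=\kappa(L_0-\lambda_{\min}(L_0)I)$, with $\kappa>0$ so small that all $L_{ii}<1$. By the Perron–Frobenius theorem, $L\chi=0$ for an entrywise positive vector $\chi$. The matrix
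$$W=\operatorname{diag}(\chi)(I-L)\operatorname{diag}(\chi)$$
is entrywise positive and has degrees $\chi_i^2$. Its normalized Laplacian is $L$.

Adding a multiple of $I$ to $L$ changes neither the minimizer nor (2). Multiplying $L,\beta,Z_k,\mu_k$ by $\kappa$ and dividing $\sigma$ by $\kappa$ leaves $P_k$ and $Q_k$ unchanged. So (a) holds with the weight $\kappa\beta$, and it suffices to prove (b)–(d) for $L_0$ and $\beta$.

**The limiting equation.** For $E\in T^\perp$, define the self-adjoint operator $\mathcal H_E(X)=J[E,X]$ on $T$. Consider on $\mathcal E\times\mathcal D$ the equation
$$\dot x=-\Pi_{\mathcal E}\mathcal H_{A+\lambda}(x),\qquad\dot\lambda=\Pi_{\mathcal D}(Jx^2).\tag{10}$$
Let $\mathcal L$ be the space of matrices $\xi u^\top+u\xi^\top$ with $\xi\in\mathcal P$ and $f=0$. It lies in $\mathcal E$, because $u$ is supported on $V_0$. For $x\in\mathcal L$,
$$\mathcal H_{A+\lambda}(x)=(A_0+\lambda)\xi u^\top+u\xi^\top(A_0+\lambda),\qquad Jx^2=\xi\xi^\top-|\xi|^2uu^\top .$$
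Put $\eta_j=(\lambda_{2j}+\mathrm i\lambda_{2j-1})/2$, with $\lambda_j$ as in (9). By (8), $\dot\eta=z^2/8$ and
$$\tfrac12\xi^\top\lambda\xi=\tfrac12\operatorname{Re}\sum_j\bar\eta_jz_j^2 .$$
The gradient of this function in $z$ is $\eta\bar z$. Hence, for $x\in\mathcal L$, the components of (10) in $\mathcal L\times\mathcal D$ are exactly the network (4).

In general write $x=x_1+x_2$, with $x_1\in\mathcal L$ and $x_2\in\mathcal E\ominus\mathcal L$. Each eigenvalue of $\mathcal H_A$ is an eigenvalue of $A$ on $\ker P^*$ minus one on the range of $P^*$. So $\mathcal H_A$ preserves $\mathcal L$ and is at least $N$ on $T\ominus\mathcal L$. While $(x_1,\lambda)\in\mathcal N$ and $\|x_2\|\le1$, we obtain
$$\langle x_2,\dot x_2\rangle\le-N\|x_2\|^2+C_0\|x_2\|,$$
and $(x_1,\lambda)$ obeys (4) with error at most $C_0\|x_2\|$. The constant $C_0$ is independent of $N,\beta,M,M'$.

For large $N$, the trap therefore lifts to the trap
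$$\widehat K=K\times\{\|x_2\|\le2C_0/N\}$$
of (10), with arbitrarily small error. The instance is now fixed. Choose a compact neighborhood $\widehat{\mathcal N}$ of the new tube on which $\dot x\ne0$ and $\|\lambda\|_\infty\le\beta-1/2$. The latter is possible because the entries of $\lambda$ are bounded by $|\eta|$.

**One iteration of ADMM.** Put $h=1/\mu$, $h_k=1/\mu_k\ge h$ and $s=\mu^2\sigma\le1$. For bounded $X\in T$ and small $h$, there is a unique projection $Q$ near $P^*$ with $\Pi_TQ=hX$. The identity $Q^2=Q$ gives
$$Q=P^*+hX+h^2JX^2+O(h^3).\tag{11}$$
Call a state *regular*, with coordinates $(X,\Lambda)\in T\times\Omega$, if
$$P=Q-\Pi_\Omega Q+\sigma\Lambda,\qquad Z=\beta S+\Lambda .$$
At iteration $k$, decompose the coordinates as
$$X=x+\tilde x,\qquad\Lambda=\lambda+(\mu_k/\mu)\tilde\lambda,$$
with $x\in\mathcal E$, $\tilde x\in T\ominus\mathcal E$, $\lambda\in\mathcal D$ and $\tilde\lambda\in\Omega\ominus\mathcal D$.

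The restriction $\Xi$ of $\Pi_\Omega$ is a bijection from $T\ominus\mathcal E$ to $\Omega\ominus\mathcal D$, and its adjoint is the restriction of $\Pi_T$. By (9), its singular values lie in $(0,1)$. So
$$|\zeta|^2=\|\tilde x\|^2-\|\Xi\tilde x\|^2+\|\tilde\lambda\|^2$$
defines a norm on $\zeta=(\tilde x,\tilde\lambda)$. Below we assume that $(x,\lambda)\in\widehat{\mathcal N}$ and that $|\zeta|$ and $h_k$ are small. The implied constants depend only on the instance, and a plus sign marks the next iterate.

We need an expansion of $\operatorname{Proj}$. Let $E=E_T+E_\perp\in T\oplus T^\perp$ be small. In blocks for the range and kernel of $P^*$, the top invariant subspace of $P^*+E$ is the graph of a small matrix $\Theta$ with
$$\Theta=E_{21}+E_{22}\Theta-\Theta E_{11}-\Theta E_{12}\Theta .$$
The lower left block of its projection is $\Theta(I+\Theta^\top\Theta)^{-1}$. Substituting once gives
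$$\Pi_T\operatorname{Proj}(P^*+E)=E_T+\mathcal H_{E_\perp}(E_T)+O(\|E\|^2\|E_T\|).\tag{12}$$

For a regular state, the first line of (2) projects $P^*+E$ with
$$E=h(X-\Xi\tilde x-\tilde\lambda)-h_k(A+\lambda)+h^2\big(JX^2-\Pi_\Omega JX^2+s\Lambda\big)+O(h^3).$$
The terms $A+\lambda$ and $JX^2$ lie in $T^\perp$, and $\Omega\perp\mathcal E$. Hence
$$\begin{aligned}
\Pi_{\mathcal E}E&=hx+O(h^3),\\
E_T&=h\big(X-\Xi^*(\Xi\tilde x+\tilde\lambda)\big)+O(h^2),\\
E_\perp&=-h_k(A+\lambda)+O(h|\zeta|+h^2).
\end{aligned}$$
By (12),
$$\begin{aligned}
x_+&=x-h_k\Pi_{\mathcal E}\mathcal H_{A+\lambda}(x)+O\big(h_k(|\zeta|+h_k)\big),\\
\tilde x_+&=\tilde x-\Xi^*(\Xi\tilde x+\tilde\lambda)+O(h_k).
\end{aligned}\tag{13}$$

On the support of $P^*$ we have $S_{ii'}(Q_+)_{ii'}>\sigma\beta$. There the clipping is strictly active and $Z$ does not change. On the zero entries, the argument of the clipping is
$$\Lambda_+=\frac{\Lambda+\mu_k\Pi_\Omega Q_+}{1+\mu_k\sigma}=\lambda+O(|\zeta|+h_k),$$
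so the clipping is strictly inactive. The third line of (2) now shows that the next state is regular. Inserting (11) into $\Lambda_+$ gives
$$\begin{aligned}
\lambda_+&=\lambda+(\mu_k/\mu)\,h\,\Pi_{\mathcal D}(Jx^2)+O\big(h(|\zeta|+h_k+s)\big),\\
\tilde\lambda_+&=(\mu_k/\mu_{k+1})(\tilde\lambda+\Xi\tilde x_+)+O(h).
\end{aligned}\tag{14}$$
The eigenvalue gap and the strict clipping inequalities persist under small changes of the state. So every nearby state, regular or not, is mapped to a regular state whose coordinates vary continuously.

Take a pair of singular vectors of $\Xi$ with singular value $\sin\alpha$. Apart from the errors and the factor $\mu_k/\mu_{k+1}\le1$, the updates act on $(\tilde x\cos\alpha,\tilde\lambda)$ as $\cos\alpha$ times a rotation. This is the known behavior of Douglas–Rachford splitting for two subspaces (Bauschke et al. 2014). Thus, for constants $\gamma<1$ and $C_1$,
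$$|\zeta_+|\le\gamma|\zeta|+C_1h_k.\tag{15}$$

**Proof of (b).** Let $\mu_k=\mu$, and fix a small $\delta>0$. Let $\mathcal K$ be the set of regular states with $(x,\lambda)\in\widehat K$ and $|\zeta|\le\delta$. For small $h$, (15) keeps $|\zeta|<\delta$ at all later steps.

By (13) and (14), the linear interpolant of $(x,\lambda)$ with time step $h$ solves (10) up to an error $O(\delta+h+s)$. Take $\delta$, $h$ and $s$ small. By Lemma 1, the run stays in $\widehat{\mathcal N}$, follows (10) as closely as we wish, and lies in $\operatorname{int}\widehat K$ after $\lfloor\tau\mu\rfloor$ steps. Rounding the final time costs only $O(h)$. The continuity noted after (14) shows that a neighborhood of $\mathcal K$ is also mapped into $\mathcal K$.

Let $\pi$ return $(x_1,\lambda)$. It is continuous, since $x=\mu\Pi_{\mathcal E}P$ and $\lambda=\Pi_{\mathcal D}Z$. Setting $x_2=0$ and $\zeta=0$ gives a continuous right inverse.

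Let $R_i$ be the symmetric matrix that vanishes on $\mathcal P^\perp$ and satisfies $\xi^\top R_i\xi=q_i(z)$ on $\mathcal P$. It couples only groups that belong to different units, so $R_i\perp\Omega$. Also $R_iP^*=0$. By (11),
$$\mu^2\langle R_i,P\rangle=\langle R_i,X^2\rangle+O(h)=q_i(z)+O(1/N)+O(\delta+h).$$
The constant in $O(1/N)$ is independent of $N$. This proves (b).

**Proof of (c).** The first bound in (3) follows from (11). For the second, (13) gives
$$\Pi_{\mathcal E}(P_+-P)=h^2\big(\dot x+O(\delta+h)\big),$$
where $\dot x$ is the right side of (10). For the third, note that $L_0+Z=A+\lambda+\tilde\lambda$ and $J[\tilde\lambda,P^*]=\Pi_T\tilde\lambda\perp\mathcal E$. Hence
$$\Pi_{\mathcal E}J[L_0+Z,Q]=-h\big(\dot x+O(\delta+h)\big).$$
Both bounds follow because $\|\dot x\|$ is bounded below on $\widehat{\mathcal N}$. By (b), they hold for the whole run.

**Proof of (d).** Start from a regular state with $\zeta=0$ and with $(x,\lambda)$ at a fixed interior point of $\widehat K$. While the stepsize grows, (15) keeps $|\zeta|\le C_1h_0/(1-\gamma)$. By (13) and (14), the total movement of $(x,\lambda)$ during this phase and one further iteration is
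$$O\Big(h+\sum_{k:\,\mu_k<\mu}h_k\Big)=O\Big(\frac{\rho}{(\rho-1)\mu_0}\Big).$$
For large $C$, the run thus reaches the constant stepsize with $(x,\lambda)\in\operatorname{int}\widehat K$ and $|\zeta|<\delta$. By continuity, the same holds for all nearby initial states. ∎
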